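\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{On Boolean Control Networks with Maximal Topological Entropy:\\
A Proof by Ordering the States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean control network (BCN) updates $n$ binary state-variables under the
action of $m$ binary inputs. Its topological entropy is the exponential growth
rate of the number of its trajectories. This is at most $\log v$, where $v$ is
the largest number of successors of a state. Laschov and Margaliot showed, using
Perron--Frobenius theory, that equality holds exactly when there is a nonempty set
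of states each of which has $v$ successors in that set.

We prove their theorem in a few lines from the definition of entropy. If there is
no such set, the states can be numbered so that moving to the $v$th smallest
successor always increases the state. This move cannot be made $2^n$ times in a
row, so the entropy is below $\log v$. The proof needs neither eigenvalues nor a
reachability analysis. For $1\le m\le n$, the same numbering gives the exact
second largest entropy of a BCN with $n$ state-variables and $m$ inputs.
\end{abstract}

\section{Introduction}

Boolean networks describe systems of interacting components that are either on
or off. They have served as models of gene regulation since the work of
\citet{kauffman}. Adding binary inputs gives a Boolean control network (BCN), such
as the model of the mammalian cell cycle in \citet{faure}. Control problems for
BCNs are often posed in the algebraic state-space representation (ASSR) of
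\citet{cheng}, which records the dynamics in zero-one matrices.

\citet{hochma} studied BCNs by means of symbolic dynamics. They defined the
topological entropy of a BCN, and expressed it as the logarithm of the Perron root
of a matrix $M$ obtained from the ASSR. \citet{lm} then determined when the
entropy equals $\log v$, where $v$ is the largest column sum of $M$. This is their
main theorem. From it they obtained a description of the BCNs with maximal
entropy, and the NP-hardness of recognizing these BCNs. Their proof examines the
support of an eigenvector of $M$. It rests on three outside results: the entropy
formula just mentioned, the column-sum bounds on the Perron root, and the
existence of a nonnegative Perron eigenvector for a possibly reducible matrix.

A second route goes through substochastic matrices. The powers of such a matrix
tend to zero exactly when every row is joined by a walk to a row with sum less
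than one; see \citet[Theorem~2.5 and Corollary~2.6]{azimzadeh}, or the absorption
theorem for Markov chains in \citet[Ch.~11]{gs}. This criterion applies to the
transpose of $M/v$, and its proof can be recast as a count of trajectories. It is
the simplest earlier argument that we know.

In this note we prove the full theorem by numbering the states so that one fixed
sequence of moves is visibly impossible. None of the results above is used, and
Remark~\ref{rem:compare} compares the arguments. The numbering also identifies, for
$1\le m\le n$, the second largest entropy of a BCN with $n$ state-variables and
$m$ inputs. This is a partial answer to the question, raised by \citet{lm}, of
which entropy values occur.

The ingredients are classical. The numbering is a directed version of the vertex
deletion behind smallest-last orderings and cores of graphs
\citep{matula,seidman}. Labeling edges so that one word has a prescribed effect
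from every vertex is the idea of road coloring \citep{agw}; a folklore instance
lets one color always lead toward a fixed vertex. Counting words that avoid a
given block is standard in symbolic dynamics \citep{lind}. Our contribution is to
combine these into a proof of the theorem, and we have not found this combination
elsewhere.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:main} contains the
proof and its consequences, and Section~\ref{sec:concl} sums up.

\section{Preliminaries}\label{sec:prelim}

Let $\mathcal S:=\{0,1\}$. A BCN with $n\ge1$ state-variables and $m\le n$ inputs
is a system
\[
X(k+1)=f(X(k),U(k)),
\]
where $f:\mathcal S^n\times\mathcal S^m\to\mathcal S^n$ is an arbitrary map. It
has $N:=2^n$ states. The \emph{successors} of a state $a$ are the elements of
\[
R(a):=\{f(a,u):u\in\mathcal S^m\}.
\]
Put $v:=\max_a|R(a)|$, so that $1\le v\le2^m$.

In the ASSR the states are numbered $1,\dots,N$, and the $\ell$th input value acts
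on them through a zero-one matrix $L_\ell$. The matrix
$M:=L_1\vee\dots\vee L_{2^m}$ has $M_{ij}=1$ if $i\in R(j)$, and $M_{ij}=0$
otherwise. Thus $v$ is its largest column sum. Renumbering the states replaces $M$
by $PMP'$, where $P$ is a permutation matrix and $P'$ is its transpose. We need
$M$ only to state the results in their original form.

A \emph{trajectory of length $j$} is a sequence of $j$ states in which each state
after the first is a successor of the previous one. It makes $j-1$ \emph{steps}.
Let $\mathcal A^j$ be the set of these trajectories. The \emph{topological
entropy} is
\[
h_S:=\lim_{j\to\infty}\frac1j\log|\mathcal A^j|.
\]
As usual, the limit exists because
$|\mathcal A^{i+j}|\le|\mathcal A^i|\,|\mathcal A^j|$. Each step offers at most
$v$ choices, so $|\mathcal A^j|\le Nv^{j-1}$ and
\begin{equation}\label{eq:upper}
h_S\le\log v\le m\log2.
\end{equation}

\begin{example}\label{ex:copy}
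Let $f(X,U)=(U_1,\dots,U_m,0,\dots,0)$. Every state has $2^m$ successors, so
$|\mathcal A^j|=N2^{m(j-1)}$ and $h_S=m\log2$.
\end{example}

\section{Main results}\label{sec:main}

Write $\mathcal B_n^m$ for the class of BCNs with $n$ state-variables and $m$
inputs. By~\eqref{eq:upper} and Example~\ref{ex:copy}, the largest entropy in this
class is $m\log2$. The main theorem describes when the first inequality
in~\eqref{eq:upper} is an equality.

\begin{theorem}[\citealp{lm}]\label{thm:main}
For every BCN, statements \textup{(a)} and \textup{(b)} are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $h_S=\log v$.
\item[\textup{(b)}] For some permutation matrix $P$ and some $r$ with
$v\le r\le N$,
\[
PMP'=\begin{bmatrix}B&C\\0_{N-r,r}&D\end{bmatrix},
\]
where the $r\times r$ block $B$ has exactly $v$ ones in every column.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (b) says that there is a nonempty set $Y$ of states such that
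\begin{equation}\label{eq:Y}
\text{every state in $Y$ has $v$ successors in $Y$.}
\end{equation}
Here $Y$ consists of the $r$ states that $P$ lists first. The inequality $r\ge v$
is then automatic, and so is the zero block, since no state has more than $v$
successors.

If such a set exists, then $v^{j-1}$ trajectories of length $j$ start at each of
its states. With~\eqref{eq:upper}, this gives (a).

Suppose that no such set exists. Then every nonempty set of states has a member
with fewer than $v$ successors in that set. Starting from the set of all states,
delete such members one at a time, and number them $N,N-1,\dots,1$ as they are
deleted. Now state $i$ has fewer than $v$ successors in $\{1,\dots,i\}$. In other
words,
\begin{equation}\label{eq:up}
\text{the $v$th smallest successor of $i$, if there is one, is larger than $i$.}
\end{equation}

Say that a step has \emph{rank} $c$ if it moves to the $c$th smallest successor of
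the current state. A trajectory is determined by its initial state and its word of
ranks, whose letters lie in $\{1,\dots,v\}$. By~\eqref{eq:up}, the letter $v$
cannot occur $N$ times in a row. Each block of $N$ letters therefore has at most
$v^N-1$ possible values, so
\[
|\mathcal A^{kN+1}|\le N(v^N-1)^k\qquad\text{for all }k\ge1.
\]
Hence $h_S\le\frac1N\log(v^N-1)<\log v$, and (a) fails.
\end{proof}

\begin{remark}
The deletion is also a test for (b). If it removes all the states, then
$h_S<\log v$. If it gets stuck, then the remaining states satisfy~\eqref{eq:Y},
and listing them first gives $P$ and $r$. For $v=1$ it is stuck from the start, so
the last case of the proof arises only when $v\ge2$.
\end{remark}

\begin{remark}\label{rem:compare}
Compared with \citet{lm}, the proof dispenses with the entropy formula and with
all of Perron--Frobenius theory. The Markov chain argument is closer, since it too
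is elementary. In the present setting it has four stages. One shows, by
considering reachable sets, that if (b) fails then every state has a path to a
state with fewer than $v$ successors. One chooses a common bound on the lengths of
these paths. One carries the missing successor back along each path to get a loss
in the count from its initial state. Finally, one multiplies over blocks. The
proof above keeps the last stage and replaces the other three by the numbering.
No paths have to be found, because the same word $vv\cdots v$ is missing at every
state.
\end{remark}

\begin{example}\label{ex:four}
Consider a BCN in $\mathcal B_2^1$ with
\[
R(1)=\{1,2\},\quad R(2)=\{1,3\},\quad R(3)=\{1,4\},\quad R(4)=\{1\}.
\]
Here $v=2$, and the states are deleted in the order $4,3,2,1$. The steps of
rank~$2$ are $1\to2$, $2\to3$ and $3\to4$. No word of ranks contains $2222$, so
$h_S<\log2$.
\end{example}

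The two corollaries drawn by \citet{lm} now follow.

\begin{corollary}\label{cor:max}
A BCN in $\mathcal B_n^m$ has entropy $m\log2$ exactly when $v=2^m$ and
\textup{(b)} holds.
\end{corollary}

\begin{proof}
Both inequalities in~\eqref{eq:upper} must be equalities, and
Theorem~\ref{thm:main} says when the first one is.
\end{proof}

\begin{corollary}\label{cor:full}
A BCN in $\mathcal B_n^n$ has entropy $n\log2$ exactly when all the entries of $M$
are ones.
\end{corollary}

\begin{proof}
For $v=N$, condition (b) says that $r=N$ and every column has $N$ ones.
\end{proof}

A step of rank $v$ cannot end at a state smaller than $v$. Adding this observation
to the proof of Theorem~\ref{thm:main} shows exactly how close the entropy can
come to its upper bound without reaching it.

\begin{proposition}\label{prop:gap}
Let $1\le m\le n$, let $d$ be an integer with $2\le d\le2^m$, and put $q:=N-d+2$.
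Let $\rho$ be the unique positive solution of
\begin{equation}\label{eq:rho}
(d-1)(\rho^{-1}+\rho^{-2}+\dots+\rho^{-q})=1.
\end{equation}
Among the BCNs in $\mathcal B_n^m$ with $v\le d$ and $h_S<\log d$, the largest
entropy is $\log\rho$. In particular, $d=2^m$ gives the second largest value of
the entropy in $\mathcal B_n^m$.
\end{proposition}

\begin{proof}
The left side of~\eqref{eq:rho} decreases from $\infty$ to $0$ as $\rho$ grows,
and equals $1-d^{-q}$ at $\rho=d$. Thus $\rho$ is well defined and $\rho<d$. Let
$W_k$ count the words of length $k$ over $\{1,\dots,d\}$ with no $q$ consecutive
letters $d$. Splitting a word after its first letter other than $d$ gives
\[
W_k=(d-1)(W_{k-1}+\dots+W_{k-q}),\qquad k\ge q.
\]
The sequence $\rho^k$ satisfies the same recursion. Choose $c_1,c_2>0$ with
$c_1\rho^k\le W_k\le c_2\rho^k$ for $0\le k<q$. By induction, these bounds hold
for all $k$.

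Consider a BCN with $v\le d$ and $h_S<\log d$. Every nonempty set of states has a
member with fewer than $d$ successors in that set, as otherwise
$|\mathcal A^j|\ge d^{j-1}$. Number the states as in the proof of
Theorem~\ref{thm:main}, with $d$ in place of $v$. A step of rank $d$ increases the
state and ends in $\{d,\dots,N\}$, a set of $q-1$ states. There cannot be $q$ such
steps in a row, so $|\mathcal A^{k+1}|\le NW_k$ and $h_S\le\log\rho$.

To attain the bound, take
\[
R(i)=\{1,\dots,d-1\}\cup\{\max(i+1,d)\}\quad(i<N),\qquad R(N)=\{1,\dots,d-1\}.
\]
These sets are nonempty and have at most $2^m$ elements, so they are the successor
sets of a BCN in $\mathcal B_n^m$. Steps of rank $d$ again increase the state and
end in $\{d,\dots,N\}$, so $h_S\le\log\rho$. A step of rank $c<d$ is always
available and leads to state $c$. From there, $q-1$ consecutive steps of rank $d$
are available, visiting $d,d+1,\dots,N$. Every word counted by $W_k$ is therefore
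realized from state $1$. Thus $|\mathcal A^{k+1}|\ge W_k$ and $h_S=\log\rho$.
\end{proof}

For $n=2$ and $m=1$, this construction gives the BCN of Example~\ref{ex:four},
with $\rho\approx1.9276$.

\subsection{Computational complexity}

For completeness, we recover the remaining result of \citet{lm}. The reduction is
theirs and is unchanged. Through Corollary~\ref{cor:full}, it now rests on
counting alone.

\begin{problem}\label{prob:max}
The update functions of a BCN in $\mathcal B_n^m$ are given as Boolean formulas.
Decide whether $h_S=m\log2$.
\end{problem}

\begin{proposition}[\citealp{lm}]
Even for $m=n$, Problem~\ref{prob:max} is NP-hard under polynomial-time Turing
reductions.
\end{proposition}

\begin{proof}
From a Boolean formula $g$ in $n$ variables, build in polynomial time the BCN
\[
X_i(k+1)=U_i(k)\wedge\neg g(X(k)),\qquad i=1,\dots,n.
\]
A state $a$ has all $N$ states as successors if $g(a)=0$, and has one successor if
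$g(a)=1$. By Corollary~\ref{cor:full}, the entropy is $n\log2$ exactly when $g$ is
unsatisfiable. One instance of Problem~\ref{prob:max}, with the answer negated,
thus decides whether $g$ is satisfiable.
\end{proof}

\section{Conclusions}\label{sec:concl}

The theorem of Laschov and Margaliot reflects the two possible outcomes of
deleting states that have fewer than $v$ remaining successors. If some states
survive, they form the block $B$, and the entropy is $\log v$. If none survives,
the order of deletion exhibits a forbidden word, and the entropy is smaller.

For $1\le m\le n$, taking this word as short as possible yields the second largest
entropy in $\mathcal B_n^m$. We have not determined the full set of entropy
values. It would be interesting to know whether the next few can also be read off
from words of ranks.

\end{document}
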